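# An Eckart–Young Theorem for Masked Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked Mixture Factorization (MMF) spends $B=K+R$ parameters per row and column and generically outputs a matrix of rank $KR$. However, the rank of the output does not say which targets can be approximated. In this paper, we determine the approximation power of MMF with Gaussian masks. For every spectrum, the worst-case error is that of keeping $\Theta(B)$ singular directions exactly and compressing the rest at rate $\Theta(B\log B)$, up to an exponentially small term. Thus MMF approximates all matrices of rank $\Theta(R+K\log R)$, and no larger order is possible. Its advantage over the truncated SVD is unbounded but only logarithmic. The attainable rank drops to $\Theta(B\log\log B)$ for polynomially bounded factors, and to $\Theta(B)$ for sine masks, triangle masks, and Hadamard decompositions.

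**CCS Concepts:** • Computing methodologies → Factorization methods; • Mathematics of computing → Approximation.

**Keywords:** Matrix factorization, Masking mechanisms, Eckart–Young theorem, Rate–distortion theory

## 1 Introduction

The Eckart–Young theorem [6] describes matrix factorization (MF) completely. With $B$ parameters per row and column, the best squared error on a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ is $\sum_{i>B}\sigma_i^2$. Several recent models try to beat this limit by producing a high rank from few parameters. Park et al. [16] introduce Masked Mixture Factorization (MMF), which gates shared rank-$R$ factors with $K$ shifted masks. They prove that its output generically has rank $KR$, and they observe that it beats the SVD at equal budget even on Gaussian noise.

These findings leave the central question open: *how much rank is a masked parameter worth?* The generic rank suggests that a budget $B$ could do the work of an SVD of rank $B^2/4$. Parameter counting suggests rank $B$.

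In this paper, we show that the answer for Gaussian masks is $B\log B$. The shared factors can store a lookup table, and a shift can address it. One shift then carries about $\log R$ coordinates of an inner product. A rate–distortion argument shows that no other choice of parameters achieves a larger order.

Our contributions are as follows:

- **Optimal error.** We characterize the worst-case error of MMF for every spectrum, independently of the matrix size (Theorem 1).
- **Expressivity.** MMF approximates all matrices up to rank $\Theta(R+K\log R)$. For masks of equal width, we also find the leading constant (Theorem 2).
- **Source of the gain.** We determine how the gain depends on the magnitude of the factors (Theorem 3), and we show that different mask families give linear, superlinear, or quadratic rank (Theorem 4).

## 2 Related Work

**High-Rank Factorizations.** The Hadamard product of two low-rank matrices reaches quadratic rank with a linear budget. It is used in federated learning [9] and data analysis [5], and Gillis et al. [8] report that it usually outperforms the truncated SVD. Nguyen and Tong [14] obtain quadratic rank from block-diagonal factors and show a strict improvement over the SVD for flat spectra of sufficiently large rank. These works and [16] do not determine how large an improvement can be guaranteed.

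**Quantization and Bit Packing.** Our error formula is Gaussian reverse water-filling [7]. Ordentlich and Polyanskiy [15] give optimal quantizers for matrix products using random rotations and nested lattices. Our Lemma 7 is a simpler scalar version of their guarantee. Storing many bits in one real weight is a classical device for neural networks [3], and Li et al. [11] use bit decoding to compute inner products modulo two with few sigmoid gates. In those settings the decoder can be designed freely. In MMF it is a fixed bilinear form.

**Lower-Bound Techniques.** Zhang and Kileel [18] bound covering numbers of polynomial images. Our packing bound combines the rank method for perturbed identity matrices [1] with Hilbert functions, which Altschuler and Parrilo [2] use to bound kernel ranks. The median splitting in Theorem 3 is a standard idea from communication complexity [13].

**Positioning Our Results.** The closest result is the generic rank theorem of [16], which concerns the matrices that MMF outputs. We study the matrices that it can approximate. To our knowledge, neither an unbounded gain over the SVD nor a matching limit was known for this model.

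## 3 Proposed Construction

For $U\in\mathbb R^{I\times R}$, $V\in\mathbb R^{J\times R}$, and real shifts $s_{ik},t_{jk}$, the model of [16] is

$$\widehat X_{ij}=\sum_{k=1}^K\sum_{r=1}^R U_{ir}V_{jr}\,f_k(r;s_{ik})f_k(r;t_{jk}),\qquad f_k(r;s)=\frac1K f\Big(\frac kK(r-s)\Big).\tag{1}$$

Unless stated otherwise, $f(x)=e^{-x^2/2}$. We keep this model and choose its parameters by two principles:

1. **Shared factors as a table** (Section 3.1). The latent coordinates store one table that many masks can read.
2. **Shifts as addresses** (Section 3.2). Each shift encodes several quantized coordinates of a row or column.

### 3.1 Shared Factors as a Table

Set $U_{ir}=K\lambda_iw_r$ and $V_{jr}=K\mu_j$. Mask $k$ then contributes $\lambda_i\mu_j\kappa_\gamma(s_{ik},t_{jk})$, where $\gamma=(k/K)^2$ and

$$\kappa_\gamma(s,t)=\sum_r w_r\,e^{-\gamma[(r-s)^2+(r-t)^2]/2}.$$

Given a polynomial $P(z)=\sum_{n=0}^dp_nz^n$, a position $r_0$, and a value $\gamma_0$, put $w_{r_0+n}=p_ne^{\gamma_0n^2}$ and set all other weights to zero. With $\mathcal D=z\frac{d}{dz}$, expanding the squares gives

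$$\kappa_\gamma\Big(r_0+\frac\alpha\gamma,\;r_0+\frac\beta\gamma\Big)=e^{-(\alpha^2+\beta^2)/(2\gamma)}\,\big(e^{(\gamma_0-\gamma)\mathcal D^2}P\big)(e^{\alpha+\beta}).\tag{2}$$

Thus a mask with $\gamma$ near $\gamma_0$ evaluates $P$ at a point chosen jointly by the row and the column. The difficulty is that all $K$ masks have different widths but share $w$. We show that $\mathrm{poly}(q)$ latent coordinates let every mask with $k\ge K/2$ read an arbitrary $q\times q$ table, however large $K$ is.

### 3.2 Shifts as Addresses

We write the target as a matrix of inner products, quantize the vectors, and cut them into chunks with at most $q$ possible values. The table stores the inner products of chunks, and each mask handles one chunk. Small reading errors could accumulate over the masks. We therefore store several perturbed tables and let each mask choose one at random, so that its error has mean exactly zero.

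## 4 Theoretical Analysis

We first determine the optimal error (Section 4.1) and the attainable rank (Section 4.2). We then study the magnitude of the factors (Section 4.3) and the choice of mask (Section 4.4).

**Notation.** Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $X_m$ for the rank-$m$ truncated SVD of $X$.

Let $e_{K,R}(X)$ be the infimum of $\|X-\widehat X\|^2$ over Eq. (1), and let $e_B(X)=\min_{K+R\le B}e_{K,R}(X)$. A *spectrum* $\sigma$ is a nonincreasing nonnegative sequence with finite support. Let $E_B(\sigma)$ be the supremum of $e_B(X)$ over matrices of all sizes with spectrum $\sigma$.

### 4.1 Optimal Error

Define

$$D(\sigma;p,\rho)=\min\Big\{\sum_{i>p}\sigma_i^2e^{-2\rho_i}\;:\;\rho_i\ge0,\ \sum_{i>p}\rho_i\le\rho\Big\}.$$

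This is the distortion of a Gaussian source when $p$ coordinates are kept exactly and the rest are coded with $\rho$ nats. The rank-$B$ SVD has error $D(\sigma;B,0)$.

**Theorem 1.** *For every $B\ge C$ and every spectrum $\sigma$,*

$$D(\sigma;\,CB,\,CB\log B)\;\le\;E_B(\sigma)\;\le\;D(\sigma;\,cB,\,cB\log B)+e^{-B}\|\sigma\|^2.$$

*Proof.* See Appendices A and B. □

The constants in Theorem 1 multiply only the budget, so the bounds remain informative when most of the energy lies in the tail. In particular, every matrix $X$ satisfies

$$e_B(X)\le\|X-X_m\|^2+\varepsilon^2\|X_m\|^2+e^{-B}\|X\|^2\quad\text{for } m\le\frac{cB\log B}{\log(1/\varepsilon)},\quad 0<\varepsilon<1.$$

No heterogeneity or incoherence assumption is needed.

### 4.2 Expressivity

Define the *universal rank* $m_\varepsilon(K,R)$ as the largest $m$ such that $e_{K,R}(X)\le\varepsilon^2\|X\|^2$ for all matrices $X$ of rank at most $m$. Define $m_\varepsilon(B)$ in the same way from $e_B$. In Theorems 2–4, $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. The universal rank of standard MF is at most $B/(1-\varepsilon^2)$.

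**Theorem 2.** *(a) For all $K\ge1$ and $R\ge\varepsilon^{-C}$,*

$$m_\varepsilon(K,R)\asymp R+\frac{K\log R}{\log(1/\varepsilon)}.$$

*(b) Suppose instead that $f_k(r;s)=e^{-(r-s)^2/2}$ for all $k$. If $B\to\infty$, $\varepsilon\to0$, and $\log(1/\varepsilon)=o(\log B)$, then*

$$m_\varepsilon(B)=(1+o(1))\frac{B\log B}{\log(1/\varepsilon)}.$$

*Proof.* See Appendix C. □

Theorem 2 replaces the generic rank $KR$ by $R+K\log R$ as the measure of what MMF can be relied on to approximate. Part (b) says that each parameter is asymptotically worth exactly $\log_2B$ bits.

### 4.3 Magnitude of the Factors

The table relies on cancellation between large weights, which a ridge penalty discourages. Let $m_\varepsilon(B;W)$ be the universal rank when the factors must satisfy $\|U\|\|V\|\le W\|X\|$.

**Theorem 3.** *Let $W\ge B^4$ and $Q=\min\{B,\log W\}\ge\varepsilon^{-C}$. Then*

$$m_\varepsilon(B;W)\asymp\frac{B\log Q}{\log(1/\varepsilon)}.$$

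*Proof.* See Appendix D. □

Theorem 3 shows that large weights are necessary for the full gain. For fixed $\varepsilon$, polynomially bounded factors give rank $\Theta(B\log\log B)$, which is still superlinear. Rank of order $B\log B$ requires $W\ge\exp(B^{\Omega(1)})$.

### 4.4 Mask Families

We next consider the other families tested in [16], taking the triangle mask to be $f(x)=\max\{0,1-|x|\}$. We also include Hadamard products of matrices of ranks at most $K$ and $R$, which have the same budget.

**Theorem 4.** *(a) Sine masks, triangle masks, and Hadamard products have $m_\varepsilon(B)\asymp B$. Sine masks and Hadamard products also satisfy $E_B(\sigma)\ge D(\sigma;CB,CB)$.*

*(b) Sigmoid and tanh masks obey the lower bound of Theorem 1 and the upper bound of Theorem 2(a).*

*(c) The mask $f(x)=\sin(e^x)$ has $m_\varepsilon(K,R)\ge KR$.*

*Proof.* See Appendix E. □

Hence Gaussian masks have the optimal order among the five families of [16]. Part (c) shows that analyticity of the mask alone implies no subquadratic limit.

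## 5 Consequences for Reconstruction

We run no new experiments, but the theory answers two questions raised by the square random benchmarks of [16]:

- **Q1.** How far below the SVD error can MMF go on unstructured data?
- **Q2.** Does the mask family change the order of this improvement?

**Corollary 5.** *Let $C\le B\le cn$, and let $G$ be an $n\times n$ matrix with independent standard normal entries. With Gaussian masks, every $n\times n$ matrix $X$ satisfies*

$$e_B(X)\le\big(B^{-cB/n}+e^{-B}\big)\|X\|^2,\qquad\text{while}\qquad \mathbb E\,e_B(G)\ge B^{-CB/n}\,n^2.$$

*With sine masks, $\mathbb E\,e_B(G)\ge(1-CB/n)\,n^2$.*

*Proof.* See Appendix E. □

For a fixed small error, Gaussian masks therefore need budget $\Theta(n/\log n)$ to approximate all $n\times n$ matrices. The SVD and sine masks need $\Theta(n)$. Park et al. find sine masks best on noise, but their comparison concerns trained models of moderate size, whereas ours concerns asymptotic optima.

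## 6 Conclusion

We proved an Eckart–Young theorem for MMF. Gaussian masks improve on the SVD by a logarithmic factor in rank, and this order is optimal. The results count real parameters rather than bits, have large constants, and do not address gradient-based training. Two questions remain open: the leading constant for the unequal widths in Eq. (1), and whether sigmoid masks have superlinear universal rank.

## References

[1] N. Alon. 2009. Perturbed Identity Matrices Have High Rank: Proof and Applications. *Combin. Probab. Comput.* 18.

[2] J. M. Altschuler and P. A. Parrilo. 2021. Kernel Approximation on Algebraic Varieties. arXiv:2106.02755.

[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. 2019. Nearly-Tight VC-Dimension and Pseudodimension Bounds for Piecewise Linear Neural Networks. *JMLR* 20.

[4] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

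[5] M. Ciaperoni, A. Gionis, and H. Mannila. 2024. The Hadamard Decomposition Problem. *Data Min. Knowl. Discov.* 38.

[6] C. Eckart and G. Young. 1936. The Approximation of One Matrix by Another of Lower Rank. *Psychometrika* 1.

[7] R. G. Gallager. 1968. *Information Theory and Reliable Communication*. Wiley.

[8] N. Gillis, S. Saha, S. Sicilia, and A. Vandaele. 2026. Manifold-Based Algorithms for the Hadamard Decomposition. arXiv:2605.28980.

[9] N. Hyeon-Woo, M. Ye-Bin, and T.-H. Oh. 2022. FedPara: Low-Rank Hadamard Product for Communication-Efficient Federated Learning. In *ICLR*.

[10] J. Körner and K. Marton. 1979. How to Encode the Modulo-Two Sum of Binary Sources. *IEEE Trans. Inf. Theory* 25.

[11] J. Li, D. Reichman, R. Williams, and T. Wu. 2026. New Gate, Weight and Wire Complexity Bounds for Sigmoid Neural Networks. arXiv:2611.21910.

[12] E. S. Meckes. 2019. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

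[13] N. Nisan. 1993. The Communication Complexity of Threshold Gates. In *Combinatorics, Paul Erdős Is Eighty*, Vol. 1.

[14] A. Nguyen and A. Tong. 2026. SaMA: Morpho Adaptation via Asymmetric Expansion of Kronecker Product. arXiv:2611.04462.

[15] O. Ordentlich and Y. Polyanskiy. 2024. Optimal Quantization for Matrix Multiplication. arXiv:2410.13780.

[16] Y. Park, S. Lee, J. Lee, and U Kang. 2026. A Masked Mixture Model for Compact and Accurate Matrix Factorization. In *KDD*.

[17] T. J. Rivlin. 1990. *Chebyshev Polynomials* (2nd ed.). Wiley.

[18] Y. Zhang and J. Kileel. 2023. Covering Number of Real Algebraic Varieties and Beyond: Improved Bounds and Applications. arXiv:2311.05116.

## A Proof of Theorem 1: Upper Bound

We need three lemmas. Throughout, unused latent coordinates are set to zero, and unused Gaussian masks are removed by sending their shifts to infinity. This is allowed because the error is an infimum.

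**Lemma 6.** *Let $q\ge C$ be an integer, and let $T$ be a $q\times q$ table with entries in $[-q^2,q^2]$. There is $w\in\mathbb R^{q^{45}}$ with $\|w\|_1\le\exp(q^{11})$ and the following property. For each $\gamma\in[1/4,1]$, there is a random pair of maps $s,t:\{0,\dots,q-1\}\to[1,q^{45}]$ such that, for all $x,y$,*

$$\mathbb E\,\kappa_\gamma(s(x),t(y))=T(x,y),\qquad|\kappa_\gamma(s(x),t(y))-T(x,y)|\le1/q.$$

*Proof.* **Step 1: One block.** Fix $\gamma_0\in[1/4,1]$ and a table $T'$ with entries bounded by $2q^2$. Put $\alpha_x=q^{-6}x$, $\beta_y=q^{-5}y$, and $z_{xy}=e^{\alpha_x+\beta_y}$. The points $z_{xy}$ are $q^{-6}$-separated. They lie in $\mathcal I=[1,\exp(q^{-4})]$, whose length $L$ is between $q^{-4}$ and $2q^{-4}$. Define

$$P(z)=\sum_{x,y}T'(x,y)\Big(1-\frac{(z-z_{xy})^2}{L^2}\Big)^{q^5}.$$

Its degree is at most $d=2q^5$. Moreover, $|P|\le2q^4$ on $\mathcal I$, and $|P(z_{xy})-T'(x,y)|\le2q^4e^{-q/4}$. Its coefficients have $\ell_1$ norm at most $2q^4(10q^8)^{q^5}\le e^{d^2}$. Hence the block $w_{r_0+n}=p_ne^{\gamma_0n^2}$ has $\ell_1$ norm at most $e^{2d^2}$.

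Markov's inequality for derivatives [17] says that differentiation has norm at most $2d^2/L$ on polynomials of degree at most $d$, in the supremum norm on $\mathcal I$. So $\mathcal D$, which preserves this space, has norm at most $16q^{14}$. If $|\gamma-\gamma_0|\le q^{-37}$, then

$$\sup_{\mathcal I}\big|e^{(\gamma_0-\gamma)\mathcal D^2}P-P\big|\le2q^4\big(e^{256q^{-9}}-1\big)=O(q^{-5}).$$

The prefactor in Eq. (2) is $1-O(q^{-8})$. Thus the shifts $r_0+\alpha_x/\gamma$ and $r_0+\beta_y/\gamma$ read $T'$ with error $O(q^{-5})$.

**Step 2: All widths.** Take one block for each $\gamma_0\in q^{-37}\mathbb Z\cap[1/4,1]$ and each table $T'$ obtained by changing one entry of $T$ by $\pm1/(2q)$. There are at most $2q^{39}$ blocks. Start them at $r_0=1,\,1+6d,\,1+12d,\dots$. They occupy at most $24q^{44}\le q^{45}$ coordinates, and $\|w\|_1\le2q^{39}e^{2d^2}\le\exp(q^{11})$.

The shifts of a block lie in $[r_0,r_0+1]$, at distance at least $4d$ from every other block. The other blocks therefore contribute at most $2q^{39}e^{2d^2}e^{-4d^2}$. Consequently, for each $\gamma$, every perturbed table can be read with entrywise error at most $q^{-4}$.

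**Step 3: Removing the bias.** Fix $\gamma$. The $2q^2$ tables $\widetilde T$ that are actually read lie within $1/q$ of $T$. Given a nonzero $q\times q$ matrix $\Gamma$, choose the perturbation at an entry of largest $|\Gamma(x,y)|$, with the opposite sign. Then

$$\langle\Gamma,\widetilde T-T\rangle\le\big(-\tfrac1{2q}+q^{-2}\big)\max|\Gamma(x,y)|<0.$$

So no hyperplane separates $T$ from the convex hull of the tables $\widetilde T$. A convex combination equal to $T$ gives the required distribution. □

**Lemma 7.** *Let $n\ge3$ and $0<\varepsilon\le1/2$. There is a positive integer $M\le C\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ such that every $Y$ of rank at most $n$ has an approximation $Y'_{ij}=\lambda_i\mu_j\langle x_i,y_j\rangle$, with $x_i,y_j\in\{-M,\dots,M\}^n$, satisfying*

$$\|Y-Y'\|\le\varepsilon\|Y\|,\qquad\|\lambda\|\|\mu\|\le\|Y\|/\sqrt n.$$

*Proof.* Put $\delta=c\varepsilon$ and $\tau=C\sqrt{\log(1/\delta)}$. For unit vectors $a,b\in\mathbb R^n$ and a Haar orthogonal matrix $O$, let $x=Oa$ and $y=Ob$. Let $\chi$ clip each coordinate to $[-\tau/\sqrt n,\tau/\sqrt n]$, and set $F=\langle\chi(x),\chi(y)\rangle-\langle x,y\rangle$.

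Almost everywhere, $|\partial F/\partial x_l|\le|y_l|$, and this derivative vanishes unless $x_l$ or $y_l$ is clipped. The even moments of $\xi=\sqrt n\,y_l$ are at most those of a standard normal. Thus $\mathbb E\xi^4\le3$ and $\Pr(|\xi|>\tau)\le\sqrt2e^{-\tau^2/4}$. By Cauchy–Schwarz, $\mathbb E\|\nabla_xF\|^2\le\delta^2$, and the same holds for $\nabla_yF$.

The Poincaré inequality on $\mathrm{SO}(n)$ states that $\operatorname{Var}F\le(C/n)\,\mathbb E\|\nabla_OF\|^2$ [12, Chapter 5]. It applies here because negating a row of $O$ leaves $F$ unchanged. Hence $\operatorname{Var}F\le C\delta^2/n$.

If $b\perp a$, then $\mathbb EF=0$ by the symmetry $b\mapsto-b$. Moving $b$ along a great circle changes $\mathbb EF$ at rate at most $\mathbb E\|\nabla_yF\|\le\delta$. Hence $|\mathbb EF|\le\frac\pi2\delta|\langle a,b\rangle|$.

Now round every coordinate of $\chi(x)$ and $\chi(y)$, independently and without bias, to an adjacent multiple of $\delta/\sqrt n$. This adds variance at most $3\delta^2/n$. The rounded inner product therefore estimates $\langle a,b\rangle$ with mean squared error at most $C\delta^2(\langle a,b\rangle^2+1/n)$.

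The SVD gives $Y_{ij}=\langle a_i,b_j\rangle$ with $\sum\|a_i\|^2=\sum\|b_j\|^2\le\sqrt n\|Y\|$. Apply the procedure to the normalized nonzero vectors with a common $O$. Set $\lambda_i=\delta\|a_i\|/\sqrt n$, $\mu_j=\delta\|b_j\|/\sqrt n$, and $M=\lceil\tau/\delta\rceil$. Summing over $i,j$ gives $\mathbb E\|Y-Y'\|^2\le C\delta^2\|Y\|^2$, so some outcome works. □

A *module* is the part of Eq. (1) given by a set of masks and an interval of latent coordinates that contains all their shifts.

**Lemma 8.** *Let $q\ge C$, $n\ge3$, and $q^{-c}\le\varepsilon\le1/2$, and let $Y,Y'$ be as in Lemma 7. There is a random module with output $\widehat Y$ such that*

$$\mathbb E\widehat Y=Y',\qquad\mathbb E\|\widehat Y-Y'\|^2\le\varepsilon^2\|Y\|^2,\qquad\|U\|\|V\|\le K^2\exp(q^{12})\|Y\|.$$

*It uses any interval of $q^{45}$ coordinates and at most $1+Cn\log(1/\varepsilon)/\log q$ masks, which may be chosen freely among those with $k\ge K/2$.*

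*Proof.* We have $2M+1\le\varepsilon^{-C}\le q$. Put $\ell=\lfloor\log q/\log(2M+1)\rfloor$. Cut each $x_i$ and $y_j$ into $\lceil n/\ell\rceil$ chunks of length $\ell$, padding with zeros. There are at most $q$ possible chunks, and their inner products are bounded by $\ell M^2\le q^2$.

Apply Lemma 6 to the table of these inner products, and set $U_{ir}=K\lambda_iw_r$ and $V_{jr}=K\mu_j$. Give each chunk position its own mask and an independent pair of random maps. Entry $(i,j)$ then has mean $Y'_{ij}$ and variance at most $\lambda_i^2\mu_j^2n/q^2$. These variances sum to at most $\|Y\|^2/q^2$. Finally, $\|U\|\|V\|\le K^2q^{45/2}\|w\|_1\|Y\|$. □

We now prove the upper bound.

*Proof.* The argument has three steps:

1. *Allocation.* Compare the optimal distortion with dyadic blocks of the spectrum.
2. *Approximation.* Represent each block by a module.
3. *Assembly.* Place all modules in one MMF.

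Set $K=\lfloor B/2\rfloor$, $R=B-K$, $q=\lfloor B^{1/90}\rfloor$, $p=\lfloor c_1B\rfloor$, and $\nu=c_2\log q\ge1$, where $c_1,c_2$ are small constants. Let $X$ have spectrum $\sigma$, and let $(\rho_i)$ attain $D=D(\sigma;p,p\nu)$. It suffices to show $e_B(X)\le D+e^{-B}\|X\|^2$.

**Step 1: Allocation.** Put $n_j=2^jp$, and let $j_*$ be the least index with $m:=n_{j_*}\ge16p\nu$. Then $m<32p\nu$. For $1\le j\le j_*$, let $\bar\rho_j$ be the mean of $\rho_i$ over $n_{j-1}<i\le n_j$. We have $\sum_jn_j\bar\rho_j\le2p\nu$. Define $A=\sum_{p<i\le m}\sigma_i^2e^{-2\rho_i}$. Jensen's inequality gives

$$A\ge\tfrac12n_j\sigma_{n_j}^2e^{-2\bar\rho_j}\qquad(1\le j\le j_*).\tag{3}$$

Since $\bar\rho_{j_*}\le1/8$, this implies $A\ge m\sigma_m^2/4$. Using $e^{-2\rho_i}\ge1-2\rho_i$ for $i>m$, we obtain

$$D\ge A+\|X-X_m\|^2-2p\nu\sigma_m^2\ge\|X-X_m\|^2+A/2.\tag{4}$$

**Step 2: Approximation.** For $1\le j<j_*$, put

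$$Y_j=X_{n_{j+1}}-X_{n_j},\qquad\varepsilon_j=2^{j-j_*}e^{-\bar\rho_j}/20.$$

The matrix $Y_j$ has rank at most $n_j$, and Eq. (3) gives $\sum_j\varepsilon_j\|Y_j\|\le\sqrt{2A}/20$. Also $\log(1/\varepsilon_j)\le9\nu$, so Lemma 8 applies when $c_2$ is small. Take independent modules $\widehat Y_j$ with means $Y_j'$. Since $\sum_jn_j\log(1/\varepsilon_j)\le Cp\nu$, they need at most $j_*+Cp\le K/2-1$ masks when $c_1$ is small.

The matrix $N=\sum_j(Y_j-Y_j')$ has rank at most $2m$ and norm at most $\sqrt{2A}/20$. Hence $|\langle X-X_m,N\rangle|\le\sigma_m\sqrt{2m}\,\|N\|\le A/5$. Adding the variances and using Eq. (4),

$$\mathbb E\Big\|X-X_{2p}-\sum_j\widehat Y_j\Big\|^2\le\|X-X_m\|^2+\frac{2A}5+\frac A{200}+\frac A{200}\le D.$$

Fix an outcome with squared error at most $D$.

**Step 3: Assembly.** Give the modules disjoint sets of masks with $K/2\le k<K$. There are at most $\log B$ modules, each of length at most $\sqrt B$. Place them in the first $R/4$ coordinates, with gaps of at least $B^{2/3}$.

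Store $X_{2p}$ in the last $2p\le R/8$ coordinates, and read it with mask $K$, all of whose shifts equal $R$. To compensate for this mask, scale the rank-one term at coordinate $r$ by $K^2e^{(R-r)^2}\le K^2e^{R^2/64}$.

It remains to bound the terms $(k,r)$ in which a mask reads another part. A term between two modules has norm at most $\exp(q^{12}-B^{4/3}/4)\|X\|$. A term between a module and the last part involves a distance of at least $R/2$, so its norm is at most $\exp(R^2/64-R^2/16)\|X\|$. There are at most $B^2$ terms, and their total norm is at most $e^{-2B}\|X\|$. Since $D\le\|X\|^2$, the claim follows. □

## B Proof of Theorem 1: Lower Bound

For a nonempty set $Z$ in Euclidean space, let $H_Z(n)$ be the dimension of the space of polynomials of degree at most $n$, restricted to $Z$. For an integer $p\ge1$ and $\Lambda\ge p$, we say that $Z$ has *type* $(p,\Lambda)$ if

$$H_Z(n)\le e^\Lambda(1+n/p)^p\quad\text{for all }n.$$

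Closures and affine images inherit the type. We again need three lemmas.

**Lemma 9.** *Let $K+R\le B$. For each $k$, let $\Omega_k$ be a set of at most $w_k$ consecutive coordinates, where $w_k\ge1$. The set of row features*

$$\Phi=\big\{(u_rf_k(r;s_k))_{k\le K,\,r\in\Omega_k}:u\in\mathbb R^R,\ s\in\mathbb R^K\big\}$$

*has type $(3B,\,5B+\sum_k\log\Delta_k)$. Here $\Delta_k=w_k$ for Gaussian masks of any width and for sigmoid and tanh masks, $\Delta_k=3w_k+1$ for triangle masks, and $\Delta_k=1$ for sine masks.*

*Proof.* Products of exactly $n$ functions $s\mapsto f_k(r;s)$ with $r\in\Omega_k$ span a space of dimension at most $1+\Delta_kn$:

- For Gaussians, they are multiples of $e^{-n\gamma s^2/2}e^{\gamma js}$, where $j$ is a sum of $n$ elements of $\Omega_k$.
- For sigmoid and tanh, each factor is a linear fractional function of the same exponential of $s$. Over a common denominator, the numerators have degree at most $nw_k$.
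- For triangles, they are continuous piecewise polynomials of degree at most $n$, with at most $3w_k$ common breakpoints.
- For sines, they are homogeneous polynomials of degree $n$ in one sine and one cosine.

A monomial of degree at most $n$ on $\Phi$ is a monomial in $u$ times such products, of lengths $n_k$ with $\sum n_k\le n$. Therefore

$$H_\Phi(n)\le\binom{n+R}R\binom{n+K}K\Big(1+\frac nK\Big)^K\prod_k\Delta_k\le e^B\Big(1+\frac nB\Big)^{3B}\prod_k\Delta_k.$$

The claim follows from $1+n/B\le3(1+n/(3B))$ and $27e<e^5$. □

**Lemma 10.** *Let $Z$ have type $(p,\Lambda)$, and put $\Lambda'=\Lambda+p\log(242\Lambda/p)\le C\Lambda$. A $\delta$-separated subset of $Z$ inside a ball of radius $t\ge\delta$ has at most $e^{\Lambda'}(t/\delta)^{4p}$ points.*

*Proof.* Let the points be $z_1,\dots,z_N$. We may assume $x:=(\log N)/p\ge1$. Put $a=t/\delta$ and $n=\lceil4a^2\log N\rceil$. The polynomial $(1-\|z-z_i\|^2/(4t^2))^n$ equals $1$ at $z_i$ and lies in $[0,1/N]$ at the other points. The evaluation matrix of these polynomials is strictly diagonally dominant, so $N\le H_Z(2n)$.

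With $\lambda=\Lambda/p$ and $A=\log(11a^2)$, this gives $x\le\lambda+A+\log x$. Since $\log x\le x/2$, we get $x\le2(\lambda+A)\le2\lambda e^A$. Substituting back yields $x\le\lambda+2A+\log(2\lambda)$, as required. □

**Lemma 11.** *If $Z$ has type $(p,\Lambda)$ and $g\sim N(0,\operatorname{diag}(\sigma_i^2))$, then $\mathbb E\operatorname{dist}(g,Z)^2\ge D(\sigma;32p,C\Lambda)$.*

*Proof.* The claim is trivial if $\sigma_{32p+1}=0$, so scale to $\sigma_{32p+1}=1$. Write $g$ as a sum of two independent Gaussians, the first with variances $\min\{\sigma_i^2,1\}$. Conditioning on the second only translates $Z$. We may thus assume $\sigma_1=\dots=\sigma_{32p+1}=1$.

For $\theta\in(0,1)$, let $\rho_i=\frac12\log\max\{1,\sigma_i^2/\theta\}$. Choose $\theta$ so that $\sum_{i>32p}\rho_i=C_1\Lambda$, for a large constant $C_1$. Then $\rho:=\sum_i\rho_i=C_1\Lambda+16p\log(1/\theta)$. Define

$$G(z)=\sum_ie^{-2\rho_i}g_i^2-\|g-z\|^2.$$

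The first sum has mean at least $D(\sigma;32p,C_1\Lambda)$, so it suffices to prove $\mathbb E\sup_ZG\le0$.

**Step 1: One point.** The expectation $\mathbb Ee^{G(z)/(4\theta)}$ factors over coordinates. If $\sigma_i^2\ge\theta$, the $i$-th factor is

$$\Big(\frac{1+\sigma_i^2/\theta}2\Big)^{-1/2}\exp\Big(-\frac{z_i^2}{4(\sigma_i^2+\theta)}\Big)\le e^{-\rho_i/2-z_i^2/8}.$$

Otherwise it is $\exp\big(-\frac{z_i^2}{4\theta}(1-\frac{\sigma_i^2}{2\theta})\big)\le e^{-z_i^2/8}$. Hence $\mathbb Ee^{G(z)/(4\theta)}\le e^{-\rho/2-\|z\|^2/8}$.

**Step 2: A net.** Let $\mathcal N$ be a maximal $\delta$-separated subset of $Z$, where $\delta=\theta\sqrt p$. Lemma 10 with radii $j\sqrt p$ gives

$$S:=\sum_{z\in\mathcal N}e^{-\|z\|^2/32}\le\sum_{j\ge1}e^{\Lambda'}(j/\theta)^{4p}e^{-(j-1)^2p/32}\le e^{C\Lambda}\theta^{-4p}.$$

For $z\in\mathcal N$, let $\xi_z=\sup\{\langle g,z'-z\rangle:z'\in Z,\ \|z'-z\|\le\delta\}$. Dudley's entropy bound [4] and Lemma 10 give

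$$\mathbb E\xi_z\le C\int_0^\delta\sqrt{\Lambda'+4p\log(\delta/u)}\,du\le C\delta\sqrt\Lambda.$$

Moreover, $\xi_z$ is a $\delta$-Lipschitz function of a standard Gaussian vector, so $\log\mathbb Ee^{u(\xi_z-\mathbb E\xi_z)}\le u^2\delta^2/2$ [4]. Thus $\mathbb Ee^{\xi_z/(2\theta)}\le e^{C\Lambda}$.

**Step 3: All points.** If $z'\in Z$ is within $\delta$ of $z\in\mathcal N$, then $G(z')\le G(z)+2\xi_z+2\delta\|z\|$. Since $2\delta\|z\|\le\theta\|z\|^2/8+8\theta p$,

$$\frac{G(z')}{4\theta}\le\Big[\frac{G(z)}{4\theta}+\frac{\|z\|^2}{16}\Big]+\Big[\frac{\xi_z}{2\theta}-\frac{\|z\|^2}{32}\Big]+2p.$$

Apply $\mathbb E\sup_zY_z\le\log\sum_z\mathbb Ee^{Y_z}$ to each bracket. This gives

$$\frac{\mathbb E\sup_ZG}{4\theta}\le-\frac\rho2+2\log S+C\Lambda\le\Big(C-\frac{C_1}2\Big)\Lambda\le0.\qquad\square$$

We now prove the lower bound.

*Proof.* **Step 1: Hard matrices.** Let $\sigma$ have $m$ nonzero entries, and put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Let $a,b$ be independent standard Gaussian vectors in $\mathbb R^m$. Partition $\mathbb R$ into $N\ge2$ intervals of equal Gaussian measure. Replace each coordinate of $a$ by its conditional mean on its interval, rescaled to unit variance. The resulting vector $\tilde a$ is uniform on $N^m$ points, has identity covariance, and tends to $a$ in $L^2$ as $N\to\infty$. Define $\tilde b$ likewise.

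Let $X$ have entries $N^{-m}\tilde a^\top\Sigma\tilde b$, indexed by the values of $\tilde a$ and $\tilde b$. Its spectrum is exactly $\sigma$. For any model $\widehat X$, the entries of $N^m\widehat X$ define a step function $\Psi(a,b)=\langle\varphi(a),\psi(b)\rangle$. Here $\varphi(a)$ lies in the set $\Phi$ of Lemma 9 with all $\Omega_k=\{1,\dots,R\}$. Uniformly over all models,

$$\|X-\widehat X\|\ge\|a^\top\Sigma b-\Psi\|_{L^2}-o(1)\qquad(N\to\infty).\tag{5}$$

**Step 2: Projection.** For fixed $a$, project onto the linear functions of $b$. The projection of $\Psi$ is $\langle L\varphi(a),b\rangle$, where $L=\mathbb E[b\,\psi(b)^\top]$. Hence

$$\|a^\top\Sigma b-\Psi\|_{L^2}^2\ge\mathbb E\operatorname{dist}(\Sigma a,L\Phi)^2.\tag{6}$$

By Lemma 9, $L\Phi$ has type $(3B,\,5B+K\log R)$. Apply Lemma 11 and let $N\to\infty$. □

## C Proof of Theorem 2

The following consequence of Lemma 10 retains the leading constant.

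**Lemma 12.** *Let $Z\subset\mathbb R^n$ have type $(p,\Lambda)$, let $g\sim N(0,I_n)$, and let $0<\eta<1/4$. If $\operatorname{dist}(g,Z)\le\eta\sqrt n$ and $\|g\|\le10\sqrt n$ hold together with probability at least $e^{-\zeta}$, then*

$$n\log\frac1{4\eta}\le\zeta+\Lambda'+4p\log\frac{11}\eta.$$

*Proof.* Take $Z$ closed. By Lemma 10, the event is covered by $e^{\Lambda'}(11/\eta)^{4p}$ balls of radius $2\eta\sqrt n$. A ball of radius $u\sqrt n$ has volume at most $(\sqrt{2\pi e}\,u)^n$, and hence Gaussian measure at most $(\sqrt e\,u)^n$. A union bound finishes the proof. □

*Proof of Theorem 2.* **Step 1: Upper bounds.** In part (a), put $B=K+R$. Suppose that all matrices of rank $m$ can be approximated, and use the hard matrix of Appendix B with $\Sigma=I_m$. For large $N$, Eqs. (5) and (6) give a model with $\mathbb E\operatorname{dist}(a,L\Phi)^2\le2\varepsilon^2m$. By Markov's inequality, Lemma 12 applies with $\eta=2\varepsilon$ and $\zeta=1$. Thus

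$$m\log\frac1{8\varepsilon}\le1+\Lambda'+12B\log\frac6\varepsilon.\tag{7}$$

For (a), use $\Lambda'\le C(B+K\log R)$ and $\log R\ge\log(1/\varepsilon)$. For (b), use $\Lambda'\le B\log B+O(B\log\log B)$.

**Step 2: Lower bound in (a).** When all shifts are equal, the output is $U\operatorname{diag}(\omega)V^\top$ with every $\omega_r>0$. Hence $m_\varepsilon(K,R)\ge R$.

Next, put $q=\lfloor R^{1/45}\rfloor$ and $n=\lfloor cK\log R/\log(1/\varepsilon)\rfloor$. If $K<4$ or $n<3$, the bound $R$ already suffices. Otherwise, Lemma 8 with accuracy $\varepsilon/2$ uses at most $1+K/4\le K/2$ masks. It gives $\mathbb E\|Y-\widehat Y\|^2\le\varepsilon^2\|Y\|^2$ for every $Y$ of rank at most $n$.

**Step 3: Lower bound in (b).** We decode only the sum of two chunks, in the spirit of [10]. Take $M,x_i,y_j,\lambda,\mu$ from Lemma 7 for a target of rank $n\le B\log B$. Put

$$N_0=\lfloor B/\log B\rfloor,\qquad R=3N_0+1,\qquad \ell=\lfloor\log N_0/\log(4M+1)\rfloor.$$

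Encode a chunk $x$ of length $\ell$ by $\iota(x)=\sum_l(x_l+M)(4M+1)^{l-1}$. No carries occur in $\iota(x)+\iota(y)$, so this sum is less than $N_0$ and determines $x+y$. Hence there is a function $T$ on $\{0,\dots,3N_0\}$ with

$$T(\iota(x)+\iota(y))=\tfrac12\|x+y\|^2,\qquad T(N_0+u)=-\tfrac u2\quad(0\le u\le2N_0).$$

For $\eta>0$, let $P$ be the polynomial of degree at most $3N_0$ with $P(e^{\eta u})=T(u)$ for $0\le u\le 3N_0$. By Eq. (2) with $\gamma=\gamma_0=r_0=1$,

$$\kappa_1(1+\eta u,\,1+\eta v)=e^{-\eta^2(u^2+v^2)/2}\,T(u+v)\longrightarrow T(u+v)\qquad(\eta\to0).$$

Set $U_{ir}=\lambda_iw_r$ and $V_{jr}=\mu_j$. In the limit, $\lceil n/\ell\rceil$ masks produce $\frac12\lambda_i\mu_j\|x_i+y_j\|^2$.

Each of $\|x_i\|^2$ and $\|y_j\|^2$ is a sum of $\lceil nM^2/N_0\rceil=B^{o(1)}$ integers in $[0,N_0]$. Use one further mask per summand, adding $N_0$ to the row's address. These masks subtract $\frac12\lambda_i\mu_j(\|x_i\|^2+\|y_j\|^2)$, which leaves $Y'_{ij}$.

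The total budget is $n/\ell+o(B)$, and $\ell\ge(1-o(1))\log B/\log(1/\varepsilon)$. This proves (b). □

## D Proof of Theorem 3

*Proof.* For the lower bound, take $K=\lfloor B/2\rfloor$, $R=B-K$, and $q=\lfloor(Q/2)^{1/45}\rfloor$. Then $q^{45}\le R$ and $K^2\exp(q^{12})\le W$. Lemma 8 applies as in Step 2 of Appendix C and gives rank $cB\log Q/\log(1/\varepsilon)$.

For the upper bound, Eq. (7) already gives $CB\log B/\log(1/\varepsilon)$. We obtain $CB\log\log W/\log(1/\varepsilon)$ in three steps:

1. *Localization.* Partition the matrix into rectangles on which each mask sees few coordinates.
2. *Selection.* Find a large rectangle with small error.
3. *Counting.* Apply Lemma 12 on this rectangle.

Let $m=2n\le m_\varepsilon(B;W)$. We may assume $n\ge21B$. The hard matrix with $\Sigma=I_m$ gives a model with

$$\|\langle a,b\rangle-\Psi\|_{L^2}\le2\varepsilon\sqrt m,\qquad\|U\|\|V\|\le W\sqrt m.$$

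Its shifts are step functions $s_k(a)$ and $t_k(b)$. Put $h=\sqrt{2\log(W/\varepsilon)}$ and $h_k=hK/k$.

**Step 1: Localization.** Start from the whole space and process the masks in turn. On the current rectangle $\mathcal A\times\mathcal B$, let $x$ be an attained median of $t_k$ given $\mathcal B$. Split $\mathcal B$ according to $t_k<x$, $t_k=x$, or $t_k>x$. Split $\mathcal A$ according to $s_k<x-2h_k$, $|s_k-x|\le2h_k$, or $s_k>x+2h_k$. Treat the nine resulting rectangles as follows:

- If $|s_k-x|\le2h_k$, let $\Omega_k$ consist of the coordinates within $3h_k$ of $x$.
- If $s_k<x-2h_k$ and $t_k\ge x$, or if $s_k>x+2h_k$ and $t_k\le x$, let $\Omega_k$ be empty.
- Otherwise, repeat the split for the same mask.

The process terminates, because each repetition removes a value of $t_k$. A repetition has conditional probability at most $1/2$, so the expected number of splits is at most $2K$. By the chain rule, the final partition has entropy at most $2K\log9\le5K$.

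On each final rectangle, $|\Omega_k|\le7h_k$. Every $r\notin\Omega_k$ is farther than $h_k$ from $s_k$ or from $t_k$. Let $\Psi'$ keep only the terms with $r\in\Omega_k$. The discarded part of $\widehat X_{ij}$ is at most $e^{-h^2/2}\|U_{i,:}\|\|V_{j,:}\|$ in absolute value. Hence $\|\Psi-\Psi'\|_{L^2}\le\varepsilon\sqrt m$, and $\Psi'$ has mean squared error at most $9\varepsilon^2m$.

**Step 2: Selection.** Three applications of Markov's inequality give a final rectangle with

$$\Pr(\mathcal A)\Pr(\mathcal B)\ge e^{-20K},\qquad\mathbb E\big[(\langle a,b\rangle-\Psi')^2\mid\mathcal A\times\mathcal B\big]\le36\varepsilon^2m,\qquad\mathbb E\big[\|a\|^2\mid\mathcal A\big]\le4m.$$

Let $S=\mathbb E[bb^\top\mid\mathcal B]$, which is positive definite. We claim that its $n$ largest eigenvalues are at least $1/50$. Otherwise its $n$ smallest eigenvalues are below $1/50$. The projection of $b$ onto their eigenspace then has squared norm at most $n/25$ with conditional probability at least $1/2$. The ball estimate in Lemma 12 gives $\frac12e^{-20K}\le(\sqrt e/5)^n\le e^{-n}$, contradicting $n\ge21B$.

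**Step 3: Counting.** On this rectangle, $\Psi'=\langle\varphi(a),\psi(b)\rangle$, where $\varphi(a)$ lies in the set $\Phi$ of Lemma 9 for the sets $\Omega_k$. We may take $\Delta_k\le22h_k$. Since $\sum_k\log(K/k)\le K$, the set $\Phi$ has type $(3B,\,CB+K\log h)$.

Put $L=S^{-1}\mathbb E[b\,\psi(b)^\top\mid\mathcal B]$, and let $\Pi$ project onto the top $n$ eigenvectors of $S$. Projecting onto linear functions on $\mathcal B$ shows that the conditional squared error at $a$ is at least

$$(a-L\varphi(a))^\top S\,(a-L\varphi(a))\ge\tfrac1{50}\operatorname{dist}(\Pi a,\Pi L\Phi)^2.$$

Therefore $\mathbb E[\operatorname{dist}(\Pi a,\Pi L\Phi)^2\mid\mathcal A]\le3600\varepsilon^2n$. With conditional probability at least $1/2$, this distance is at most $120\varepsilon\sqrt n$ and $\|\Pi a\|\le10\sqrt n$. Lemma 12 applies to $\Pi a$ with $\eta=120\varepsilon$ and $\zeta=21K$. It yields

$$m\le CB\Big(1+\frac{\log h}{\log(1/\varepsilon)}\Big).\tag{8}$$

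Since $\log W\ge1/\varepsilon$, we have $h^2\le4\log W$, and the theorem follows. □

## E Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* (a) For sine masks, $\Phi$ has type $(3B,5B)$ by Lemma 9. Hadamard products have row features $(u_ru_k')_{k,r}$. For these, $H_\Phi(n)\le\binom{n+R}R\binom{n+K}K$, which gives the same type. The argument of Appendix B gives the bound on $E_B$, and Eq. (7) gives $m_\varepsilon(B)\le CB$.

For triangle masks, repeat Appendix D with $h=1$. All discarded terms vanish, so no bound on the factors is needed. Eq. (8) gives $m_\varepsilon(B)\le CB$.

Conversely, take $K=\lceil B/2\rceil$ and $R=\lfloor B/2\rfloor$. Set all shifts to $0$ for sine masks and to $1$ for triangle masks. The output is $U\operatorname{diag}(\omega)V^\top$ with every $\omega_r>0$, so all matrices of rank $R$ are attained. For Hadamard products, let one factor be the all-ones matrix.

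(b) These masks have the same $\Delta_k$ as Gaussian masks in Lemma 9. Appendix B and Eq. (7) use no other property of the mask.

(c) We have $f_k(r;s)=K^{-1}\sin(\xi e^{kr/K})$, where $\xi=e^{-ks/K}$ ranges over $(0,\infty)$. Since $e$ is transcendental, the numbers $e^{kr/K}$, $1\le r\le R$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, a ray with rationally independent frequencies is dense in the torus. Hence the vectors $(f_k(r;s))_{r\le R}$ are dense in $[-1/K,1/K]^R$.

Set all entries of $U$ and $V$ to a large constant. The concatenated masked factors can then approximate any given $I\times KR$ and $J\times KR$ matrices arbitrarily well. □

*Proof of Corollary 5.* For the upper bound, divide the rate in Theorem 1 equally among the $n$ singular values.

For the lower bounds, concatenate the features of all $n$ rows and $n$ columns. The count in Lemma 9 applies with $2nR$ free variables and $2nK$ masks, each acting on $R$ coordinates. The entries of $\widehat X$ are quadratic in these features, and doubling the degree increases $\Lambda$ by at most $p$. Taking the union over the choices of $(K,R)$ increases $\Lambda$ by at most $2\log B$.

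Thus the set of all outputs in $\mathbb R^{n\times n}$ has type $(6nB,\,CnB\log B)$ for Gaussian masks and type $(6nB,\,CnB)$ for sine masks. Apply Lemma 11 with $n^2$ unit variances. With $n'=n^2-192nB\ge n^2/2$, it gives

$$\mathbb E\,e_B(G)\ge n'\exp(-C\Lambda/n').$$

Substituting the two values of $\Lambda$ proves both lower bounds. □
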